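# Fairness of Exposure in Misspecified Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that allocates exposure in proportion to merit has to estimate merit with a model, and the model is rarely exact. Wang, Bai, Sun and Joachims (2021) proved sub-linear fairness regret for exactly linear rewards. We determine how far such a guarantee can be pushed when a $d$-dimensional linear model errs by at most $\epsilon$. For every increasing merit function with a $c$-Lipschitz logarithm, we identify a number $B$ such that the minimax fairness regret per round, over $T$ rounds, lies between
$$2-7\sqrt{T/B}\qquad\text{and}\qquad e^{4c\epsilon}c\epsilon+\widetilde O\big(cd\sqrt{B/T}\big).$$
Every algorithm can therefore be almost maximally unfair for about $B$ rounds, after which the model error need not be amplified at all. For exponential merit, $\ln B$ equals $\min\{c,(c^2\epsilon^2d)^{1/3}\}$ up to logarithmic terms. When this merit function is steep, polynomially many rounds suffice exactly when $c\epsilon\sqrt d=O(\ln d)$. We also give a two-armed example on which FairX-LinUCB and FairX-LinTS never recover.

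## 1 Introduction

Recommender systems use bandit algorithms to decide which products, songs and articles are shown, and so they also decide how attention is divided among the people who supply them. The FairX setting of Wang et al. (2021) requires this division to be proportional to merit, where merit is an increasing function $f$ of the mean reward. If rewards are linear in $d$ features and $f$ is $L$-Lipschitz and at least $\gamma$, their FairX-LinUCB algorithm has fairness regret $\widetilde O((L/\gamma)d\sqrt T)$ for any number of arms.

Their experiments go beyond this guarantee in two ways. They use $f(\mu)=e^{c\mu}$, for which $L/\gamma=ce^{2c}$ on $[-1,1]$. They also use data that are not exactly linear, and they report that the fairness regret then no longer appears to converge. One would like a guarantee that is polynomial in $c$ and $d$ and that tolerates a small model error. We show that this is impossible in general, and we determine when it is possible.

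To see the difficulty, consider a catalogue of $n$ albums, one of which has a mean reward higher than the rest by $h$. If the features are nearly orthogonal, a small model error can erase every trace of the better album from the feedback on the others. Finding it then takes about $n$ rounds. For a reward-maximizing platform, the problem only gets harder as $n$ grows. A fair platform, however, owes this album a large share of the exposure only if its merit rivals that of all the others together. A large $h$ is hard to hide, and a small $h$ is harmless to miss.

We call the catalogue size at which these effects balance the *hiding number* $B$. Our main result is that it determines, for every merit function and up to a factor $\widetilde O(c^2d^2)$, the number of rounds needed before fairness can be guaranteed. The lower bound uses a fixed set of arms and no noise. The matching algorithm allows noise, adaptively chosen contexts and arbitrarily many arms. Its long-run fairness regret is $(1+O(c\epsilon))c\epsilon$ per round, and the leading constant is optimal.

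For exponential merit and $c\epsilon$ a small constant, the unfair period can last $\exp(\widetilde\Theta(d^{1/3}))$ rounds. Finding an $O(\epsilon)$-optimal arm under the same model error can take $\exp(\Omega(d))$ rounds.

## 2 Related Work

Merit-based fairness of exposure was developed for rankings by Singh and Joachims (2018) and brought to bandits by Wang et al. (2021), whose two regrets we use. Later work extends it to groups (Pokhriyal et al., 2024) and to full-bandit combinatorial feedback (Sharma et al., 2026). We know of no earlier bounds on this fairness regret under misspecification.

For conventional linear bandits, Du et al. (2020) and Lattimore et al. (2020) use nearly orthogonal features to hide a good arm, and our lower bound borrows this device. The corresponding upper bounds lose about $\epsilon\sqrt d$ per round (Lattimore et al., 2020; Foster et al., 2020). Ghosh et al. (2017) and Lattimore et al. (2020) also show that unmodified optimistic algorithms can fail. These results do not settle the FairX problem, where overlooking the best arm may cost almost nothing.

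The work closest to our upper bound is Amortila et al. (2024). They avoid the amplification of model error in batch regression, under a bounded density ratio, by comparing predictors only where they disagree substantially. We use a similar idea online, through defensive forecasting with experts whose advice depends on the forecast (Vovk, 2007). In our problem the density ratio between the fair and the deployed policy can be exponential in $c$, and the algorithm must reduce it by exploring.

Our exploration distribution is related to the polytope approximations of Barvinok (2014). To match the lower bound, we derive it from the rank of perturbed identity matrices (Alon, 2009). The combinatorial step is the known bound on fractional domination in digraphs (Harutyunyan et al., 2018), which we reprove.

## 3 Misspecified Linear Bandits in the FairX Setting

We first define the setting and the hiding number and state the lower bounds. We then present an algorithm that matches them. Proofs are deferred to Appendix A.

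### 3.1 FairX Setting for Misspecified Linear Bandits

In round $t$, the environment chooses a finite set of at most $K$ arms, possibly as a function of the history. We allow $K=\infty$, meaning any finite number. Arm $a$ has a context $x_{t,a}\in\mathbb R^d$ with $\|x_{t,a}\|_2\le1$ and a mean reward $\mu_{t,a}\in[-1,1]$. The learner sees the contexts, chooses a policy $\pi_t$, draws $a_t\sim\pi_t$ and observes $r_t=\mu_{t,a_t}+\eta_t$. The noise $\eta_t$ is conditionally $1$-sub-Gaussian.

The optimal fair policy is $\pi_t^\star(a)\propto f(\mu_{t,a})$. The fairness regret and reward regret are
$$\mathrm{FR}_T=\sum_{t=1}^T\|\pi_t^\star-\pi_t\|_1,\qquad \mathrm{RR}_T=\sum_{t=1}^T\sum_a\big(\pi_t^\star(a)-\pi_t(a)\big)\mu_{t,a}.$$
Thus $\mathrm{RR}_T\le\mathrm{FR}_T\le2T$. Merit here refers to the true means. The experiments of Wang et al. substitute a least-squares fit for them, and we do not analyze that proxy.

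**Condition 3.1.1 (Approximate Linearity).** There is a fixed $\theta^\star$ with $\|\theta^\star\|_2\le W$ and $|\mu_{t,a}-\theta^\star\cdot x_{t,a}|\le\epsilon$ for all $t,a$.

**Condition 3.1.2 (Log-Lipschitz Merit).** The function $f:[-1,1]\to(0,\infty)$ is nondecreasing, and $\ln f$ is $c$-Lipschitz.

The two merit conditions of Wang et al. imply Condition 3.1.2 for any $c\ge L/\gamma$. Throughout, we assume both of our conditions, together with $d,K\ge2$, $c,W\ge1$ and $c\epsilon\le1$. The learner knows $f$, $T$ and these parameters.

Extend $f$ by constants outside $[-1,1]$, and let
$$\Gamma(h)=\sup_u\frac{f(u+h)}{f(u)},\qquad h\ge0.$$
This is the largest merit ratio that a reward gap $h$ can produce. We have $\Gamma(0)=1$ and $\Gamma(h)\le\Gamma(h+h')\le e^{ch'}\Gamma(h)$. For $h\le2$ the supremum is attained with $u,u+h\in[-1,1]$, and $\Gamma$ is constant on $[2,\infty)$.

Let $N(d,\delta)$ be the supremum of the sizes of real square matrices with rank at most $d$, unit diagonal, and off-diagonal entries in $[-\delta,\delta]$. The **hiding number** is
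$$B=B_d=\sup_{0<h\le2}\ \min\big\{\Gamma(h),\ N(d,\epsilon/h),\ K\big\}.$$
An arm with advantage $h$ can be hidden among about $N(d,\epsilon/h)$ arms, and it can outweigh about $\Gamma(h)$ of them.

**Theorem 3.1.3 (Fairness Regret Is Nearly Maximal before the Hiding Number).** Let $W\ge2d$. For every algorithm and every $T$, there is a noiseless instance with a fixed set of arms on which
$$\mathbb E[\mathrm{FR}_T]\ge\big(2-7\sqrt{T/B}\big)\,T.$$

The upper bound below depends only logarithmically on $W$. Section 4 gives lower bounds with $W=1$, the normalization of Wang et al.

Some unfairness remains at every horizon.

**Theorem 3.1.4 (Lower Bound on Long-Run Fairness Regret).** For every algorithm, even one that knows $\theta^\star$, and every $T$, there is a two-armed instance on which
$$\mathbb E[\mathrm{FR}_T]\ge\frac{\Gamma(2\epsilon)-1}{\Gamma(2\epsilon)+1}\,T.$$
For $f(\mu)=e^{c\mu}$, the right side is $\tanh(c\epsilon)\,T$.

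### 3.2 FairX-Tube Algorithm

Least squares can trade a large error on a rarely shown arm for small gains on frequently shown arms. FairX-Tube prevents this. Each candidate parameter proposes to move the current forecast into a narrow interval, or tube, around its own prediction. The forecast is chosen so that these proposals cancel on average. A small amount of exploration then exposes any large error that remains.

Set $D=d+1$ and
$$\rho=\frac1{8cDT},\qquad \epsilon'=\epsilon+\rho,\qquad h_0=\max\{h\le4:\Gamma(h)\le3B_D\},\qquad \delta=\max\Big\{\frac{\epsilon}{h_0},\frac1{\sqrt{2D}}\Big\}.$$
Since $\Gamma(\epsilon)\le e<3B_D$, we have $h_0>\epsilon$ and $\delta<1$. Let $\Theta$ be a $\rho$-net of the ball of radius $W$ with $|\Theta|\le(1+2W/\rho)^d$, and put
$$H=48\ln(2|\Theta|),\qquad p=\min\big\{1,\ c\sqrt{DB_DH/T}\big\}.$$

An *expert* is a pair $i=(\theta,\tau)\in\Theta\times\{0,\epsilon'\}$. Let $m_\theta(x)$ be $\theta\cdot x$ clipped to $[-2,2]$. The correction that expert $i$ proposes to a forecast $\xi\in[-2,2]$ is
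$$\psi_i(x,\xi)=\operatorname{proj}_{[m_\theta(x)-\tau,\ m_\theta(x)+\tau]}(\xi)-\xi .$$

**Algorithm 1: FairX-Tube.** Set $w_1(i)=1$ for every expert. For $t=1,\dots,T$:

1. For each arm, choose $\hat\mu_{t,a}\in[-2,2]$ with $\sum_iw_t(i)\,\psi_i(x_{t,a},\hat\mu_{t,a})=0$.
2. Form the estimated fair policy $\hat\pi_t(a)\propto f(\hat\mu_{t,a})$.
3. Let $U_t$ be the span of $\hat\mu_t$ and the vectors $(\theta\cdot x_{t,a})_a$, $\theta\in\mathbb R^d$. Choose a distribution $q_t$ on the arms that maximizes
$$\min_{v\in U_t\setminus\{0\}}q_t\{a:|v_a|>\delta\|v\|_\infty\}.$$
4. Draw $a_t$ from $\pi_t=(1-p)\hat\pi_t+pq_t$ and observe $r_t$.
5. With $\psi_i=\psi_i(x_{t,a_t},\hat\mu_{t,a_t})$, update
$$w_{t+1}(i)=w_t(i)\exp\!\Big(\tfrac1{48}\big[2\psi_i(r_t-\hat\mu_{t,a_t})-\psi_i^2\big]\Big).$$

Step 1 has a solution because each $\psi_i(x,\cdot)$ is continuous, nonnegative at $-2$ and nonpositive at $2$. If $U_t=\{0\}$, any $q_t$ may be used.

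**Theorem 3.2.1 (FairX-Tube Fairness and Reward Regret).** There is a universal constant $C$ such that FairX-Tube satisfies
$$\mathbb E[\mathrm{RR}_T]\le\mathbb E[\mathrm{FR}_T]\le e^{4c\epsilon}c\epsilon\,T+C\,cd\sqrt{BT\ln(cdWT)} .$$

The first term involves neither $d$ nor $K$. By Theorem 3.1.4, it is optimal for exponential merit up to a factor $1+O(c\epsilon)$.

The coefficient of $\sqrt T$ is optimal up to a factor $\widetilde O(cd)$, for every merit function with $B\ge49$. Suppose $W\ge2d$ and that a guarantee $\alpha T+A\sqrt T$ with $\alpha\le1/2$ holds at all horizons. Theorem 3.1.3 at $T=\lfloor B/49\rfloor$ then gives $A\ge\frac12\sqrt{\lfloor B/49\rfloor}$.

Equivalently, let $T^\star$ be the first horizon at which the minimax expected fairness regret is below $T$, half of its maximum. For $c\epsilon\le1/4$ and $W\ge2d$, the two theorems give
$$B/49<T^\star\le\widetilde O(c^2d^2B).$$

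## 4 Exponential Merit in the FairX Setting

We now take $f(\mu)=e^{c\mu}$, as in the experiments of Wang et al., and write $s=c\epsilon\sqrt d$.

### 4.1 How long does the unfair period last?

**Theorem 4.1.1 (Hiding Number of Exponential Merit).** Let $K=\infty$, $d\ge16$ and $\epsilon>0$, and put
$$y=\min\Big\{c,\ \max\big\{(s/2)^{2/3},\ \sqrt{s\ln d/8}\big\}\Big\}.$$
Then
$$\lfloor e^y\rfloor\le B\le\min\Big\{e^{2c},\ 2d\exp\big((11s^2\ln d)^{1/3}\big)\Big\}.$$
The upper bound holds for every $f$ satisfying Condition 3.1.2. Moreover, already for $W=1$, every algorithm and every $T\le\lfloor e^y\rfloor/16$ admit an instance with
$$\mathbb E[\mathrm{FR}_T]\ge T\qquad\text{and}\qquad \mathbb E[\mathrm{RR}_T]\ge\frac{y}{2c}\,T.$$

Take $W=1$, $c\epsilon\le1/4$ and $c\le d^{O(1)}$. Together with Theorem 3.2.1, this has three consequences.

- **A threshold.** If $c/\ln d\to\infty$, then $T^\star$ is polynomial in $d$ if and only if $\epsilon=O\big(\ln d/(c\sqrt d)\big)$.
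- **A stretched-exponential delay.** If $c\epsilon=1/4$ and $c\ge d^{1/3}$, then $\ln T^\star$ lies between $\Omega(d^{1/3})$ and $O((d\ln d)^{1/3})$.
- **Exponential dependence on steepness.** If $\epsilon\ge2\sqrt{c/d}$, then $y=c$ and $T^\star>\lfloor e^c\rfloor/16$.

The last point answers the question about $L/\gamma$. When $\epsilon=0$ we have $B\le d$, and the exponential dependence on $c$ can be removed. An arbitrarily small model error brings it back in high enough dimension.

### 4.2 Do FairX-LinUCB and FairX-LinTS recover?

Both algorithms play $\pi_t(a)\propto e^{c\,\theta_t\cdot x_{t,a}}$. Let $V_t=I+\sum_{\tau<t}x_{\tau,a_\tau}x_{\tau,a_\tau}^\top$, and let $\hat\theta_t=V_t^{-1}\sum_{\tau<t}r_\tau x_{\tau,a_\tau}$ be the ridge estimate. FairX-LinUCB selects $\theta_t$ with $\|\theta_t-\hat\theta_t\|_{V_t}^2\le\beta_t$, and FairX-LinTS draws $\theta_t\sim\mathcal N(\hat\theta_t,V_t^{-1})$.

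**Theorem 4.2.1 (FairX-LinUCB and FairX-LinTS Can Stay Unfair).** Suppose $s\ge3\ln(4d)$. Consider FairX-LinTS, or FairX-LinUCB with any deterministic $\beta_t=o(t)$. There is a noiseless two-armed instance, with contexts fixed in advance, on which
$$\liminf_{T\to\infty}\frac{\mathbb E[\mathrm{FR}_T]}T\ge\frac12-\frac1d .$$

At $s=3\ln(4d)$, FairX-Tube has long-run fairness regret $O(\ln d/\sqrt d)$ per round on this instance, and $B\le2$. Wang et al. attribute the non-convergence in their experiments to selection bias under misspecification. The theorem shows that this mechanism can cause constant unfairness even when the unavoidable unfairness tends to zero.

## 5 Conclusions

The hiding number determines, up to polynomial factors in $c$ and $d$, how long a misspecified linear bandit can be forced to remain unfair. After that period, exposure can be allocated essentially as well as if the linear approximation were known.

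Our bounds hold in expectation. FairX-Tube needs a bound on $\epsilon$ and runs in exponential time, so its role is to certify that the lower bound is tight. The explicit estimates of $\ln B$ leave a factor $(\ln d)^{1/3}$. This comes from the known logarithmic gap in the bounds on $N(d,\delta)$ (Alon, 2009), and it does not affect the characterization in terms of $B$.

## A Proofs of the Theorems

### A.1 Properties of the Hiding Number

The identity matrix shows that $N(r,\delta)\ge r$. The next lemma is Alon's (2009) argument with explicit constants.

**Lemma A.1.1.** (i) If $r\delta^2\le1/2$, then $N(r,\delta)\le2r$. (ii) If $k\in\{1,\dots,d\}$ and $\delta^2\le k/(11d)$, then $N(d,\delta)\le2d^k$.

*Proof.* (i) An admissible $n\times n$ matrix $M$ satisfies
$$n^2=(\operatorname{tr}M)^2\le r\|M\|_F^2\le rn+r\delta^2n^2\le rn+n^2/2 .$$

(ii) The entrywise $k$-th power of an admissible matrix has unit diagonal and off-diagonal entries at most $\delta^k$ in absolute value. Its rank is at most
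$$r=\binom{d+k-1}k\le\min\{d^k,\ (2ed/k)^k\}.$$
Since $r\delta^{2k}\le(2e/11)^k\le1/2$, part (i) applies. ∎

The lower bound spends one dimension on an intercept, and the upper bound adds one for the forecast. Neither changes the order of $B$.

**Lemma A.1.2.** For all $d\ge1$, $B_{d+1}\le eB_d$.

*Proof.* We bound each term of the supremum defining $B_{d+1}$. If $h\le\epsilon$, then $\Gamma(h)\le e\le eB_d$.

Let $h>\epsilon$ and $\delta=\epsilon/h$, and let $M$ be admissible for $N(d+1,\delta)$. The Schur complement $(M_{ij}-M_{i1}M_{1j})_{i,j\ge2}$ has rank at most $d$. Its diagonal entries are at least $1-\delta^2$, and its other entries are at most $\delta+\delta^2$ in absolute value. Dividing each row by its diagonal entry leaves off-diagonal entries of size at most $\delta/(1-\delta)=\epsilon/(h-\epsilon)$. Hence
$$N(d+1,\epsilon/h)\le N\big(d,\epsilon/(h-\epsilon)\big)+1\le2N\big(d,\epsilon/(h-\epsilon)\big).$$
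Also $\Gamma(h)\le e\,\Gamma(h-\epsilon)$. So the term of $B_{d+1}$ at $h$ is at most $e$ times the term of $B_d$ at $h-\epsilon$. ∎

### A.2 Proof of Theorem 3.1.3

**Lemma A.2.1.** Let $b\ge T$ and $n=\lceil\sqrt{bT}\rceil$. Suppose that $-1\le u<u+h\le1$ and
$$f(u+h)/f(u)\ge(n-1)\sqrt{b/T}.$$
Consider $n$ noiseless instances that share a fixed list of $n$ contexts. In instance $i$, arm $i$ has mean $u+h$ and all other arms have mean $u$. For every algorithm, one of these instances has
$$\mathbb E[\mathrm{FR}_T]\ge2T\big(1-2\sqrt{T/b}\big)\quad\text{and}\quad\mathbb E[\mathrm{RR}_T]\ge hT\big(1-2\sqrt{T/b}\big).$$

*Proof.* In instance $i$,
$$\pi^\star(i)\ge1-(n-1)\frac{f(u)}{f(u+h)}\ge1-\sqrt{T/b}.$$
Let $\mathbb P_0$ be the law of the run in which every reward equals $u$. With the same internal randomness, the run on instance $i$ makes the same choices up to and including the first selection of arm $i$. Therefore $\mathbb E_i[\pi_t(i)]\le\mathbb P_0(i\in\{a_1,\dots,a_T\})$ for all $t\le T$.

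These probabilities sum to at most $T$ over $i$. So for some $i$, we have $\mathbb E_i[\pi_t(i)]\le T/n\le\sqrt{T/b}$ in every round. The fairness regret of round $t$ is at least $2(\pi^\star(i)-\pi_t(i))$, and its reward regret equals $h(\pi^\star(i)-\pi_t(i))$. Summing over $t$ gives both claims. ∎

*Proof of Theorem 3.1.3.* Let $b=B_{d-1}$, so that $b\ge B/e$ by Lemma A.1.2. If $T>b$, the claimed bound is negative. Otherwise set $n=\lceil\sqrt{bT}\rceil$. Since $(n-1)\sqrt{b/T}<b$, some $h\in(0,2]$ satisfies
$$\min\{\Gamma(h),\ N(d-1,\epsilon/h),\ K\}>(n-1)\sqrt{b/T}\ge n-1 .$$
Thus $n\le K$. Passing to a principal submatrix, we get an $n\times n$ matrix $M$ admissible for $N(d-1,\epsilon/h)$.

Choose $u$ attaining $\Gamma(h)$ with $u,u+h\in[-1,1]$, and set $A_{ia}=u+hM_{ia}$. The matrix $A$ has rank $r\le d$ and entries in $[-2,2]$. Its $i$-th row is entrywise within $\epsilon$ of the means of instance $i$ in Lemma A.2.1.

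It remains to factor $A$ with bounded norms. Select $r$ columns that span a parallelepiped of maximal $r$-dimensional volume. By Cramer's rule, column $a$ is a combination of them with a coefficient vector $\lambda_a\in[-1,1]^r$. Put $x_a=\lambda_a/\sqrt d$, and let $\theta_i$ be $\sqrt d$ times row $i$ restricted to the selected columns. Pad both with zeros to dimension $d$. Then $\theta_i\cdot x_a=A_{ia}$, $\|x_a\|_2\le1$ and $\|\theta_i\|_2\le2d$.

All $n$ instances therefore satisfy Condition 3.1.1. The theorem follows from Lemma A.2.1 and $4\sqrt e<7$. ∎

### A.3 Proof of Theorem 3.1.4

Assume $\epsilon>0$, and let $G=\Gamma(2\epsilon)=f(u+\epsilon)/f(u-\epsilon)$ with $|u|\le1-\epsilon$. Take $\theta^\star=e_1$. In every round, offer two previously unused contexts in the unit ball whose first coordinate is $u$. A fresh fair coin decides which has mean $u+\epsilon$ and which has mean $u-\epsilon$.

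The two possible fair policies are at $\ell^1$ distance $2(G-1)/(G+1)$, and $\pi_t$ is independent of the coin. By the triangle inequality, each round has expected fairness regret at least $(G-1)/(G+1)$. Some fixed sequence of coins attains at least the average total regret. ∎

### A.4 Proof of Theorem 3.2.1

**Lemma A.4.1 (Exploration).** Let $U$ be a space of dimension at most $D$ of real vectors indexed by a finite set of at most $K$ arms, and let $\delta<1$. There is a distribution $q$ on the arms such that every nonzero $v\in U$ satisfies
$$q\{a:|v_a|>\delta\|v\|_\infty\}\ge\frac1{2\min\{N(D,\delta),K\}} .$$

*Proof.* Only finitely many sets $S_1,\dots,S_m$ arise as $\{a:|v_a|>\delta\|v\|_\infty\}$. For each, choose a representative $v^i\in U$ and an arm $a_i$, scaled so that $v^i_{a_i}=1=\|v^i\|_\infty$. Then $a_i\in S_i$.

Join distinct $i$ and $j$ if $a_j\in S_i$ or $a_i\in S_j$. On an independent set $I$ of this graph, the arms $a_i$ are distinct and the matrix $(v^i_{a_j})_{i,j\in I}$ is admissible for $N(D,\delta)$. So the independence number $\alpha$ is at most $\min\{N(D,\delta),K\}$.

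The Motzkin–Straus theorem (1965) states that two independent draws from any distribution $\nu$ on the vertices are equal or adjacent with probability at least $1/\alpha$. By symmetry, $\mathbb P_{i,j\sim\nu}(a_j\in S_i)\ge1/(2\alpha)$. Thus, for each $\nu$, the law $q$ of $a_j$ satisfies $\sum_i\nu_iq(S_i)\ge1/(2\alpha)$. The minimax theorem gives a single $q$ that works for all $i$. ∎

Fix $\theta^\circ\in\Theta$ within distance $\rho$ of $\theta^\star$, and write $m_{t,a}=m_{\theta^\circ}(x_{t,a})$. Since $|\theta^\star\cdot x_{t,a}|\le2$, we have $|m_{t,a}-\theta^\star\cdot x_{t,a}|\le\rho$ and $|m_{t,a}-\mu_{t,a}|\le\epsilon'$. Define
$$g_{t,a}=\mu_{t,a}-\hat\mu_{t,a},\qquad v_{t,a}=\theta^\star\cdot x_{t,a}-\hat\mu_{t,a},\qquad z_{t,a}=\big(|m_{t,a}-\hat\mu_{t,a}|-\epsilon'\big)_+ .$$
Here $z$ is the distance of the forecast from the tube around $\theta^\circ$. Entrywise,
$$|g|\le2\epsilon'+z,\qquad z\le|v|\le\epsilon+2\rho+z .\tag{1}$$

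**Lemma A.4.2 (Forecast Errors).** FairX-Tube satisfies
$$\mathbb E\sum_t\mathbb E_{a\sim\pi_t}g_{t,a}^2\le\epsilon'^2T+H,\qquad \mathbb E\sum_t\mathbb E_{a\sim\pi_t}z_{t,a}^2\le H .$$

*Proof.* Condition on everything that precedes $\eta_t$. Write $g=g_{t,a_t}$ and $\lambda_i=\psi_i/24$. Since $|g|\le3$ and $|\psi_i|\le4$, we have $|\lambda_ig|\le1/2$. The weight of expert $i$ is multiplied by $\exp(\lambda_i(g+\eta_t)-12\lambda_i^2)$. The conditional mean of this factor is at most
$$\exp\big(\lambda_ig+\tfrac12\lambda_i^2-12\lambda_i^2\big)\le\exp\big(\lambda_ig-(\lambda_ig)^2\big)\le1+\lambda_ig .$$
The last step uses $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$.

Step 1 ensures $\sum_iw_t(i)\lambda_i=0$, so the total weight is a supermartingale. By Jensen's inequality, $\mathbb E\ln w_{T+1}(i)\le\ln(2|\Theta|)$ for each $i$. The noise has conditional mean zero, so
$$\mathbb E\sum_t\big(2\psi_ig-\psi_i^2\big)\le H ,$$
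where the $t$-th term is evaluated at arm $a_t$.

For $i=(\theta^\circ,0)$, the summand is $g^2-(\mu-m)^2\ge g^2-\epsilon'^2$. For $i=(\theta^\circ,\epsilon')$, we have $|\psi_i|=z$. The true mean lies in the tube, so $\psi_ig\ge\psi_i^2$ and the summand is at least $z^2$. Taking the conditional expectation over $a_t\sim\pi_t$ gives both claims. ∎

Let $h_1=h_0+1/c$, so that $\Gamma(h_1)\le3eB_D$. Call round $t$ *good* if $\|v_t\|_\infty\le h_1$, and *bad* otherwise.

**Lemma A.4.3 (Bad Rounds).** The expected number of bad rounds is at most $32c^2DB_DH/p$.

*Proof.* We always have $\|v_t\|_\infty\le4$, so there are no bad rounds if $h_0=4$. Otherwise $h_0<2$ and $\Gamma(h_0)=3B_D$. The definition of $B_D$ then forces $\min\{N(D,\epsilon/h_0),K\}\le B_D$. By Lemma A.1.1(i),
$$N\big(D,(2D)^{-1/2}\big)\le2D\le2N(D,\epsilon/h_0).$$
Hence $\min\{N(D,\delta),K\}\le2B_D$.

Consider a bad round. The vector $v_t$ lies in $U_t$, which has dimension at most $D$. By Lemma A.4.1, $q_t$ gives probability at least $1/(4B_D)$ to arms with
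$$|v_{t,a}|>\delta h_1\ge\epsilon+\delta/c.$$
On these arms, (1) gives $z_{t,a}\ge\delta/c-2\rho\ge\delta/(2c)$. Therefore
$$\mathbb E_{a\sim\pi_t}z_{t,a}^2\ge\frac p{4B_D}\cdot\frac{\delta^2}{4c^2}\ge\frac p{32c^2DB_D}.$$
The claim follows from Lemma A.4.2. ∎

**Lemma A.4.4 (Good Rounds).** In a good round, omitting the index $t$,
$$\|\hat\pi-\pi^\star\|_1\le e^{4c\epsilon'}\Big(c\sqrt{\mathbb E_{\hat\pi}g^2}+4c\,\mathbb E_{\hat\pi}z+6e\,c^2B_D\,\mathbb E_{\hat\pi}z^2\Big).$$

*Proof.* Let $\tilde\mu_a$ be the projection of $\mu_a$ onto $[\hat\mu_a-2\epsilon',\hat\mu_a+2\epsilon']$, and let $\tilde\pi(a)\propto f(\tilde\mu_a)$. Put $\kappa=2c\epsilon'$ and $R_a=f(\tilde\mu_a)/f(\hat\mu_a)$. Then $R_a\in[e^{-\kappa},e^\kappa]$ and $|R_a-1|\le e^\kappa c|g_a|$. It follows that
$$\|\tilde\pi-\hat\pi\|_1=\frac{\mathbb E_{\hat\pi}|R-\mathbb E_{\hat\pi}R|}{\mathbb E_{\hat\pi}R}\le e^\kappa\sqrt{\mathbb E_{\hat\pi}(R-1)^2}\le e^{2\kappa}c\sqrt{\mathbb E_{\hat\pi}g^2}.$$

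As in Wang et al., we use the fact that positive vectors $\alpha,\beta$ satisfy
$$\Big\|\frac{\alpha}{\|\alpha\|_1}-\frac{\beta}{\|\beta\|_1}\Big\|_1\le\frac{2\|\alpha-\beta\|_1}{\|\beta\|_1}.$$
By (1), $|\mu_a-\tilde\mu_a|\le z_a\le h_1$. Since $\tilde\pi\le e^{2\kappa}\hat\pi$ entrywise,
$$\|\pi^\star-\tilde\pi\|_1\le2\,\mathbb E_{\tilde\pi}\Big|\frac{f(\mu)}{f(\tilde\mu)}-1\Big|\le2e^{2\kappa}\,\mathbb E_{\hat\pi}\big[\Gamma(z)-1\big].$$
If $cz\le1$, then $\Gamma(z)-1\le e^{cz}-1\le2cz$. If $cz>1$, then $\Gamma(z)\le\Gamma(h_1)\le3eB_Dc^2z^2$. The triangle inequality finishes the proof. ∎

*Proof of Theorem 3.2.1.* In a good round we use
$$\|\pi_t-\pi_t^\star\|_1\le2p+(1-p)\|\hat\pi_t-\pi_t^\star\|_1 .$$
Because $(1-p)\hat\pi_t\le\pi_t$, the factor $1-p$ lets us replace $\hat\pi_t$ by $\pi_t$ in each expectation of Lemma A.4.4. A bad round costs at most $2$.

Sum over the rounds and apply Cauchy–Schwarz with Lemmas A.4.2 and A.4.3. This gives
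$$\mathbb E[\mathrm{FR}_T]\le e^{4c\epsilon'}\Big(c\epsilon'T+5c\sqrt{HT}+6e\,c^2B_DH\Big)+2pT+\frac{64c^2DB_DH}p .$$
Since $c\epsilon'\le2$ and $c\rho T\le1$, we have $e^{4c\epsilon'}=O(1)$ and $e^{4c\epsilon'}c\epsilon'T\le e^{4c\epsilon}c\epsilon T+O(1)$.

If $p<1$, all remaining terms are $O(c\sqrt{DB_DHT})$. If $p=1$, then $\mathrm{FR}_T\le2T\le2c\sqrt{DB_DHT}$ directly. Finally, $B_D\le eB$ by Lemma A.1.2, and $H=O(d\ln(cdWT))$. ∎

### A.5 Proof of Theorem 4.1.1

*Upper bound.* We have $B\le\Gamma(2)\le e^{2c}$. Let $Y=(11s^2\ln d)^{1/3}$ and $k=\lceil Y/\ln d\rceil$. Since $0<s^2\le d$ and $d\ge16$, we have $1\le k\le d$.

If $ch\le Y$, then $\Gamma(h)\le e^Y$. If $ch>Y$, then
$$\Big(\frac\epsilon h\Big)^2\le\frac{s^2}{dY^2}=\frac Y{11d\ln d}\le\frac k{11d},$$
and Lemma A.1.1(ii) gives $N(d,\epsilon/h)\le2d^k\le2de^Y$.

*Lower bound.* Put $h=y/c\le1$, $\delta=\epsilon/h=c\epsilon/y$ and $b=\lfloor e^y\rfloor$. We construct $b$ unit vectors in $\mathbb R^d$ whose pairwise inner products lie in $[-\delta,\delta]$. At least one of the following cases applies.

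*Case 1: $y\le(s/2)^{2/3}$.* Here $d\delta^2/2=s^2/(2y^2)\ge2y$. Draw $b$ vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality and a union bound, some pair violates the requirement with probability at most $b(b-1)e^{-2y}<1$.

*Case 2: $y^2\le s\ln d/8$.* We use the construction of DeVore (2007). Choose a prime $\ell\in[\sqrt d/2,\sqrt d]$. Since $d\ge16$, we have $\ln\ell\ge\frac14\ln d$, and so $y^2\le c\epsilon\,\ell\ln\ell$. The integer $j=\lfloor y/\ln\ell\rfloor$ then satisfies
$$j/\ell\le\delta\qquad\text{and}\qquad j\le\sqrt{\ell/\ln\ell}<\ell.$$
Take the normalized indicator vectors of the graphs of all polynomials of degree at most $j$ over $\mathbb F_\ell$. There are $\ell^{j+1}\ge e^y$ of them, in dimension $\ell^2\le d$. Two distinct graphs share at most $j$ points, so the inner products lie in $[0,j/\ell]$.

The Gram matrix shows that $N(d,\epsilon/h)\ge b$. As $\Gamma(h)=e^y$, we obtain $B\ge b$.

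For the regret bounds, use $n=\lceil\sqrt{bT}\rceil\le b$ of these vectors as contexts. Set $u=0$, and take $\theta^\star=hx_i$ in instance $i$. Condition 3.1.1 holds with $W=1$, and $f(h)/f(0)=e^y>(n-1)\sqrt{b/T}$. Lemma A.2.1 with $T\le b/16$ gives both claims. ∎

### A.6 Proof of Theorem 4.2.1

Let $\theta^\star=0$ and $\bar x=d^{-1/2}\sum_{k=1}^de_k$. The contexts $e_1,\dots,e_d$ have reward $-\epsilon$, and the contexts $0$ and $\bar x$ have reward $0$.

A *sweep* consists of $d$ rounds, in the $k$-th of which both arms have context $e_k$. A *test block* consists of $d$ rounds in which the two arms have contexts $\bar x$ and $0$. The fair policy in a test round is uniform. The instance starts with $m_0$ sweeps and then alternates test blocks and sweeps. We choose $m_0$ below.

Consider a test round $t$ preceded by $m$ sweeps and $n$ selections of $\bar x$. Then $t\le2dm$, and
$$V_t=(1+m)I+n\,\bar x\bar x^\top,\qquad \hat\theta_t\cdot\bar x=-\frac{\epsilon\sqrt d\,m}{1+m+n},\qquad \bar x^\top V_t^{-1}\bar x\le\frac1m .$$
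If $n\le m$, then $c\,\hat\theta_t\cdot\bar x\le-s/3$. Since $\pi_t(\bar x)\le e^{c\,\theta_t\cdot\bar x}$, the conditional probability of selecting $\bar x$ is at most
$$e^{-s/3+c\sqrt{\beta_t/m}}\ \text{ for FairX-LinUCB},\qquad e^{-s/3+c^2/(2m)}\ \text{ for FairX-LinTS}.$$
For large $m_0$, both bounds are at most $2e^{-s/3}\le1/(2d)$ for all $m\ge m_0$.

We can therefore couple the test rounds with independent Bernoulli$(1/(2d))$ variables $Z_1,Z_2,\dots$ so that, whenever $n\le m$, the arm $\bar x$ is selected only if the corresponding variable equals $1$. In the $j$-th test block, $m=m_0+j-1$. By induction, $n\le m$ holds in every test round unless $\sum_{i\le jd}Z_i\ge m_0+j$ for some $j$. By the exponential Markov inequality, this exceptional event has probability at most
$$\sum_{j\ge1}e^{-m_0-j+(e-1)j/2}\le7e^{-m_0}.$$

Increase $m_0$ until this is at most $1/(2d)$. Then $\mathbb E[\pi_t(\bar x)]\le1/d$ in every test round, so each test round has expected fairness regret at least $1-2/d$. Asymptotically, half of all rounds are test rounds, which proves the theorem. ∎
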